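# Limits of the Selection of Solutions for Upper Bounding the 3-SAT Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufkhad and Hugel bound the 3-SAT threshold by 4.500 by orienting the graph of solutions non uniformly and counting its minimal elements. They leave open whether other orientations or weights do better. We bound what can be gained by any scheme, local or not, that leaves a weight of at least 1 on every connected component of this graph. In their standard model, where the numbers of occurrences of the literals are given, the first moment of every such scheme is exponentially large at all ratios between the threshold 4.2667… and 4.3. Conditioning on more local information does not close the gap. For every $k\ge3$ and every fixed finite family of bounded local statistics, the first moment restricted to typical $k$-CNF formulas stays exponentially large on an interval above the $k$-SAT threshold, whose length depends on the family.

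## 1 Introduction

A random $k$-CNF formula with $n$ variables and $cn$ clauses switches from satisfiable to unsatisfiable when $c$ crosses a threshold $c_k$. Ding, Sly and Sun [7] determined $c_k$ for large $k$, and Achlioptas and Vorobyev [2] recently did so for all $k\ge3$. In particular $c_3=4.26678\ldots$ In both works the upper bound comes from the interpolation method.

The earlier upper bounds on $c_3$ came from the first moment method, refined in two ways. One is to *select* solutions, so that a satisfiable formula contributes as little as possible [8, 10]. The other is to *filter* formulas, keeping only those whose statistics are typical. Dubois, Boufkhad and Mandler [9] filtered on the numbers of occurrences of the literals and obtained 4.506. With the same filter and a non uniform selection, Boufkhad and Hugel [3] obtained 4.500. Díaz et al. [6] reached 4.4898 by also eliminating pure literals and filtering on clauses.

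The selections used in [3, 6, 9] orient the graph in which two solutions are adjacent when they differ on one variable, and they keep the solutions with no outgoing edge. For example, the formula
$$\{a\vee\bar b\vee\bar d,\quad \bar a\vee b\vee\bar d,\quad \bar a\vee\bar b\vee d\}$$
has five solutions, which form the two components $\{111\}$ and $\{000,100,010,001\}$. An acyclic orientation keeps at least two of them. As noted in [3], an algorithm that sees the whole graph can keep exactly one solution per component, whereas a local rule may keep many more. That paper concludes that better orientations or weights may exist.

We show that even this ideal orientation misses the threshold. With the filter of [3] it gives no bound below 4.3 (Theorem 1). With any fixed filter based on finitely many bounded local statistics, and for any $k\ge3$, it stays a positive distance above $c_k$ (Theorem 2). To our knowledge, the only lower limit previously established for these methods was the threshold itself.

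Both results are lower bounds on the expected number of *cores*, which are partial assignments attached to the components [11]. The closest earlier work goes in the opposite direction. Maneva and Sinclair [12] bound the expected number of non trivial cores from above. Subject to a numerical verification they exclude such cores beyond 4.453, a value lowered to 4.419 in [4]. Their exact count of *covers* gives no lower bound for our problem, since a cover need not extend to a solution. Below the threshold, large cores were shown to exist for $k\ge9$ in [1].

Our proof of Theorem 1 counts covers by colouring occurrences, as in [5, 7, 2], and completes them with pure literals, as in [2]. The lower bounds of [7, 2] control neighborhoods of growing depth. Theorem 2 shows that a first moment over components cannot do with a fixed finite amount of such information.

Section 2 gives the models. Section 3 describes the schemes we cover and states the results, which are proved in Sections 4 and 5. The numerical estimates are in the appendix.

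## 2 Definitions and Notations

### 2.1 Overview of Models

**Uniform model.** $F_k(n,m)$ is a uniformly random set of $m$ clauses, each made of $k$ literals on distinct variables among $n$. Let $V(F)$ be the least number of clauses of $F$ violated by an assignment. We use the following part of [2, Theorem 1.1], which holds for every $k\ge3$ with $F=F_k(n,\lfloor cn\rfloor)$.

- If $c<c_k$, then $F$ is satisfiable with high probability (w.h.p.).
- If $c=c_k$, then $V(F)/n\to0$ in probability.
- If $c>c_k$, then $V(F)\ge\zeta n$ w.h.p., for some $\zeta=\zeta(k,c)>0$.

The same theorem gives $4.2667<c_3<4.2668$.

**Standard model with given occurrences.** This is the standard model of [3], with $k=3$. Each variable has a prescribed number $p$ of positive and $q$ of negative labelled occurrences. There are $3m$ occurrences in all, with $m/n\to c$. The empirical law of $(p,q)$ tends to that of two independent Poisson variables of mean $\lambda=3c/2$. As in [6], we assume $p,q\le n^{1/6}$.

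A *configuration* is a uniformly random placement of the occurrences into the $3m$ bins of the clauses. It is *legal* if no clause repeats a variable.

**Local filters.** Paths, cycles and trees refer to the incidence graph of variables and clauses. The *ball* of radius $R$ around a variable $x$ consists of the clauses reached from $x$ by paths through at most $R$ clauses. A *local statistic* is a sum
$$g(F)=\sum_x\psi(F,x)\in\mathbf R^d,$$
where $\psi$ is bounded and depends only on the ball of radius $R$ rooted at $x$, with its signs, up to renaming of variables. Here $d$ and $R$ are arbitrary constants.

In $F_k(n,\lfloor cn\rfloor)$ the balls converge to Poisson branching trees. Hence $g(F)/n$ tends in probability to a continuous function $\bar g(c)$. We call $F$ *$\eta$-typical* if $\|g(F)/n-\bar g(c)\|\le\eta$.

### 2.2 Clusters and Cores

A *cluster* is a connected component of the graph of solutions. Given a solution $\sigma$, a clause is *critical* for $x$ if its only true literal is on $x$. A set $W$ of variables is *stable* if every $x\in W$ has a critical clause whose variables all lie in $W$.

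A union of stable sets is stable, so there is a largest one, $W(\sigma)$. The *core* of $\sigma$ is its restriction to $W(\sigma)$. A core is *closed* if it is the core of every solution that extends it. We write $N(F)$ for the number of cores of $F$, and $N^*(F)\le N(F)$ for the number of closed ones. Both are set to 0 on illegal configurations.

**Lemma 1** ([11]). *Solutions in the same cluster have the same core.*

*Proof.* If two solutions differ only on $x$, then $x$ has no critical clause in either. So no stable set contains $x$, and the two solutions have the same stable sets. ∎

## 3 Selection of Solutions

### 3.1 Correct Weighting Schemes

A *scheme* puts a non negative weight on each solution of each formula, and $X$ denotes the total weight. The scheme is *correct* if $X\ge1$ for every satisfiable legal formula. It yields the upper bound $c$ when $\mathrm EX\to0$ at ratio $c$.

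We call a scheme *cluster-correct* if every cluster of every legal formula receives a weight of at least 1. No locality is required. By Lemma 1, such a scheme satisfies $X\ge N$.

**Recapitulation of Existing Methods.** Counting the minimal elements of any acyclic orientation is cluster-correct. This includes the uniform orientations of [8, 9], the non uniform ones of [3], and the ideal orientation. The weights built from seeds and dispatchers in [4] are cluster-correct too, by Theorem 12 there.

**Arbitrary Weights on Types.** In [3], the *type* of a variable in a solution consists of its value and five numbers. These count its true and its false occurrences in clauses with one, two or three true literals. The weight of a solution is the product of the weights of the types of its variables. Variables with more than $M$ occurrences of one sign are *heavy* and contribute a factor 1.

Call *type scheme* any scheme of this form, with any $M$ and any non negative weights on the other types. In [3] the weights obey two further constraints and define an acyclic relation, and the authors remark that these conditions may be stronger than necessary. The next lemma needs none of them.

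**Lemma 2.** *A correct type scheme satisfies $X\ge N^*$.*

*Proof.* Let $\tau$ be a core of a legal formula $F$. Add new variables $h_1,h_2,\dots$ and, on each triple of them, the seven clauses that have a positive literal. They are all forced to 1, and they are heavy if there are enough of them.

For each variable assigned by $\tau$, choose a critical clause $\ell\vee\ell'\vee\ell''$ in which $\tau$ makes $\ell$ true and $\ell',\ell''$ false. Replace it by
$$\ell\vee\bar h_1\vee\bar h_2\qquad\text{and}\qquad h_1\vee\ell'\vee\ell''.$$
The solutions of the new formula correspond to the solutions of $F$ extending $\tau$, and each old variable keeps its type. By correctness these solutions weigh at least 1 in total. Distinct closed cores have disjoint sets of extensions. ∎

### 3.2 Summary of Results

**Theorem 1.** *In the standard model with given occurrences, for every $c\in[c_3,4.3]$ and all large $n$,*
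$$\mathrm EN^*\ge e^{n/10^4}.$$
*The same bound holds for $\mathrm EX$, for every cluster-correct scheme and every correct type scheme.*

| Selection in the standard model with given occurrences | Upper bound obtained |
|---|---|
| all solutions [3] | 5.040 |
| free variables set to 1 [3] | 4.552 |
| free variables set by majority [9] | 4.506 |
| non uniform orientation [3] | 4.500 |
| any cluster-correct scheme or correct type scheme | at least 4.3 |

**Theorem 2.** *Let $k\ge3$ and let $g$ be a local statistic. There are $c'>c_k$ and $\gamma>0$ such that, for every $c\in[c_k,c']$, every $\eta>0$ and all large $n$, the formula $F=F_k(n,\lfloor cn\rfloor)$ satisfies*
$$\mathrm E\big[N(F)\,\mathbf 1_{F\text{ is }\eta\text{-typical}}\big]\ge e^{\gamma n}.$$
*The same bound holds with $X$ in place of $N$, for every cluster-correct scheme.*

The constants $c'$ and $\gamma$ depend on $k$ and $g$. They depend neither on $\eta$ nor on the scheme.

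## 4 The First Moment with Given Occurrences

### 4.1 Types of Variables

Fix $z,\kappa>0$ and let $u=1+z$. A variable can be in the following *states*.

- It is *starred*, that is, unassigned. This state has weight $\kappa$.
- It has a value, and a non empty set of $i$ of its true occurrences is *marked*. Such a state has weight $z^i$.

The total weight of the states of a variable is
$$A=u^p+u^q-2+\kappa .$$
Draw $p,q$ independently from the Poisson law of mean $\lambda$, then draw a state with probability proportional to its weight. The probability $s$ of a star and the mean numbers $r$ of marked and $f$ of false occurrences are
$$s=\mathrm E\frac\kappa A,\qquad r=\frac zu\,\mathrm E\frac{pu^p+qu^q}A,\qquad f=\mathrm E\frac{q(u^p-1)+p(u^q-1)}A .$$
The remaining occurrences, starred or true and unmarked, are *neutral*. Put
$$h=3c-r-f,\qquad b_1=r,\qquad b_2=f-2r,\qquad b_3=c-b_1-b_2,$$
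$$G=\kappa\,\mathrm E\frac{p+q}A,\qquad P=2\kappa\,\mathrm E\frac{pq}A,\qquad \vartheta=\frac{2b_2+3b_3G/h}{h^2}.$$

### 4.2 Expression of the First Moment and its Constraints

**Proposition 3.** *If $b_2,b_3>0$ and $P\vartheta<1$, then $\liminf\frac1n\ln\mathrm EN^*\ge\Sigma$, where*
$$\begin{aligned}\Sigma={}&\mathrm E\ln A-s\ln\kappa-r\ln z\\&+\sum_{t=1}^3b_t\ln\frac c{b_t}+(b_1+b_2)\ln3+r\ln\frac r{3c}+f\ln\frac f{3c}+h\ln\frac h{3c}.\end{aligned}\tag{1}$$

*Proof.* We count partial assignments, then show that at a subexponential cost they can be made into closed cores.

**1. Counting.** Fix a large $M$. A *marking* gives a state to every variable. Among the variables with given $p,q\le M$, each state is used in the proportion defined above, with a fixed rounding. Every other variable receives a fixed state that is not starred.

All markings have the same numbers of occurrences of each kind. The resulting parameters tend to those of Section 4.1 when $n\to\infty$ and then $M\to\infty$. Our hypotheses are strict inequalities, so we keep the same letters for them. By Stirling's formula, the first line of (1) is the limiting exponential rate of the number of markings.

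A configuration *fits* a marking if each clause has one of three forms:

- one marked and two false occurrences;
- one false and two neutral occurrences;
- three neutral occurrences.

There are then $b_1n$, $b_2n$ and $b_3n$ clauses of these forms. The probability of fitting is
$$\binom{m}{b_1n,\,b_2n,\,b_3n}\,3^{(b_1+b_2)n}\,\frac{(rn)!\,(fn)!\,(hn)!}{(3m)!},$$
which gives the second line of (1).

Let $\tau$ be the partial assignment of the marking. In a fitting configuration, the marked occurrences are the true ones that sit beside two false ones. So different markings fitted by one configuration have different $\tau$. It remains to show that, for a fixed marking, a fraction $e^{-o(n)}$ of the fitting configurations are legal and have $\tau$ as a closed core.

**2. A sufficient condition.** Call a clause *residual* if $\tau$ does not satisfy it. It has two or three starred occurrences. The *successor* $o'$ of such an occurrence $o$ is the next starred occurrence in the cyclic order of the bins of its clause. A *walk* is a sequence $o_1,o_1',o_2,o_2',\dots$ in residual clauses, where $o_{i+1}$ is an occurrence of the negation of $o_i'$.

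Suppose that the configuration is legal and has no infinite walk. Then every non empty set of residual clauses has a pure starred literal. Hence $\tau$ extends to a solution.

Let $\sigma$ be any such solution. The domain of $\tau$ is stable, thanks to the marked occurrences. Suppose a starred variable belonged to $W(\sigma)$. Its critical clause inside $W(\sigma)$ is residual. The successor of its occurrence there is false, and its variable lies in $W(\sigma)$. A critical clause of that variable contains the opposite literal, and repeating the argument gives an infinite walk. Therefore $\tau$ is a closed core.

**3. Few obstructions.** A *path* of length $t$ is a walk through $t$ distinct clauses. It is a *loop* if the variable of $o_t'$ has another occurrence in the first clause. An infinite walk contains a loop, as one sees at its first return to a clause.

In a uniform fitting configuration the neutral occurrences are spread uniformly over the neutral bins. Given two starred occurrences, the second is the successor of the first in a residual clause with probability asymptotic to
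$$\frac{2b_2n}{(hn)^2}+\frac{3b_3n\cdot Gn}{(hn)^3}=\frac\vartheta n .$$
For $t\le\lceil\ln^2n\rceil$ disjoint pairs, this happens in distinct clauses with probability at most $((1+o(1))\vartheta/n)^t$. There are at most $(Gn)^2(Pn)^{t-1}$ candidate paths. Fix $\mu$ with $P\vartheta<\mu<1$. The expected number of paths of length $t$ is $O(n\mu^t)$, so w.h.p. none has length $\lceil\ln^2n\rceil$.

Starred variables have at most $2M$ occurrences. Asking for a loop therefore costs a factor $O(1/n)$. Either the extra occurrence is $o_1$ or $o_1'$, which leaves $O(1)$ choices for $o_t'$, or it must fill the third bin of the first clause. So the expected number of loops of length at most $\lceil\ln^2n\rceil$ is $O(1)$.

The expected number of clauses that repeat a variable is $O(n^{1/6})$. Call a clause *bad* if it repeats a variable or is the first clause of a loop. W.h.p. there are at most $\sqrt n$ bad clauses.

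Call *spare* a starred occurrence that lies in a non residual clause and whose variable has no other occurrence. There are $\Theta(n)$ starred variables with one occurrence, and $\Theta(n)$ true neutral occurrences. By Chebyshev's inequality there are w.h.p. $\Theta(n)$ spare occurrences.

**4. Repair.** Exchange each starred occurrence of a bad clause with a spare occurrence. Exchange each of its other occurrences with one of the same kind: marked, false, or true and unmarked. Take the partners in distinct clauses that are not bad, without creating a repeated variable. Each choice excludes only $O(\sqrt n)$ candidates out of $\Theta(n)$.

The result is legal and fits the marking. An infinite walk cannot use a repaired clause, whose starred variables occur only once. The other residual clauses have kept their starred occurrences, and no loop lies entirely among them. So step 2 applies. Each repaired configuration comes from at most $n^{O(\sqrt n)}=e^{o(n)}$ configurations. ∎

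*Proof of Theorem 1.* Take $z=19/81$ and $\kappa=4/5$. For $c\in[c_3,4.3]$ we have $\lambda\in[6.4,6.45]$. The appendix shows that the hypotheses of Proposition 3 hold on this range and that $\Sigma\ge2\cdot10^{-4}$. The claim about $X$ follows from Lemmas 1 and 2. ∎

## 5 The First Moment under Local Filters

We now prove Theorem 2. Let $\pi=c_kn/\big(2^k\binom nk\big)$. The *mass* $w(F)$ is the probability of obtaining $F$ when each possible clause is drawn independently with probability $\pi$. Adding a clause multiplies the mass by $\pi/(1-\pi)$. Since $n\pi\to0$, we may ignore $O(n)$ factors $1-\pi$.

A *couple* $(F,\tau)$ is a formula together with one of its cores, and it has mass $w(F)$. The probability of $F$ in $F_k(n,|F|)$ is at least $w(F)$. So it suffices to find couples of total mass $e^{\gamma n}$ whose formulas have $\lfloor cn\rfloor$ clauses and satisfy $g(F)=n\bar g(c)+o(n)$.

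We use two small constants $0<\varepsilon\le\delta$, and proceed as follows.

1. We find couples with large cores, of total mass $e^{-O(\varepsilon\ln(1/\varepsilon))n}$.
2. We perform $\delta n$ small moves, which multiply the mass by $e^{\Omega(\delta)n}$.
3. We restore the statistic $g$ by changing tree components, at a cost of $e^{-O(\delta^{4/3})n}$.

The constants implied by $O$, $\Omega$ and $\Theta$ depend only on $k$ and $g$. Once $\delta$ and $\varepsilon$ are fixed, $n$ is taken large.

### 5.1 Chains and Moves

For $i\in\{2,3,4\}$ let $K_i=(k-2)i+2$. An *$i$-chain* is a sequence of *outer* literals $\ell_1,\dots,\ell_{K_i}$ and *inner* literals $z_1,\dots,z_{i-1}$, all on distinct variables. Its $i$ clauses are the usual splitting of the *wide clause* $\ell_1\vee\dots\vee\ell_{K_i}$:
$$(\ell_1\vee\dots\vee\ell_{k-1}\vee z_1),\quad(\bar z_1\vee\ell_k\vee\dots\vee z_2),\quad\dots,\quad(\bar z_{i-1}\vee\dots\vee\ell_{K_i}).$$
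It is a chain *of $F$* if these clauses belong to $F$ and its inner variables occur nowhere else. Each clause belongs to $O(1)$ chains of $F$, and each variable is inner in $O(1)$ of them.

In a couple $(F,\tau)$, the *class* of a chain is the number of its outer literals that $\tau$ does not make false. It is at least 1. We use two kinds of moves.

- **Deletion $(i,j)$**, for $j\ge2$. Remove an $i$-chain of class $j$.
- **Exchange $(i,i',j)$**, for $j\le\min(K_i,K_{i'})$. Remove an $i$-chain of class $j$, and add an $i'$-chain with the same subsequence of $j$ non false outer literals. Its other outer literals are false under $\tau$ and avoid the old inner variables. Its inner variables are isolated in $F$, so its clauses are new.

**Lemma 4.** *If a move turns $F$ into $F'$, then $F'$ has a core $\tau'$ that agrees with $\tau$ outside the inner variables involved. Given the chains involved, $\tau'$ determines $\tau$.*

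*Proof.* We first compare a formula containing a chain with its *contraction*, where the chain is replaced by its wide clause and the inner variables are dropped. The solutions of the contraction are exactly the restrictions of solutions.

Let $W$ be stable for a solution. If an inner variable lies in $W$, we can follow critical clauses along the chain. This shows that all outer literals on one side of it are false and have their variables in $W$. Suppose now that a clause of the chain lies inside $W$ and is critical for an outer variable. The same argument on both sides shows that the wide clause lies inside $W$ and is critical for that variable. So $W$ restricts to a stable set of the contraction.

Conversely, take a stable set of the contraction. Add each inner variable for which all outer literals on one side are false and have their variables in the set. The values of these inner variables are forced, and the enlarged set is stable. Hence restriction is a bijection between the cores of the two formulas.

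It remains to consider the moves on wide clauses. Let $\sigma$ have core $\tau$. A wide clause of class at least 2 is not a critical clause inside $W(\sigma)$, so deleting it leaves $W(\sigma)$ unchanged.

In an exchange, the two wide clauses differ only by literals that are false under $\tau$. So $\sigma$ remains a solution, and a set containing $W(\sigma)$ is stable after the exchange if and only if it was stable before. ∎

### 5.2 Trees

Let $\hat g(F)$ be the vector made of $g(F)$, the number of variables and the number of clauses. It is additive over the components of $F$. Let $L$ be the linear span of its values on finite trees. Choose trees $T_1,\dots,T_D$ whose vectors form a basis of $L$, where $T_1$ is an isolated variable and $T_2$ is an isolated clause.

**Lemma 5.** *Outside a set of formulas of mass $e^{-\omega(n)}$, the vector $\hat g(F)$ is at distance $o(n)$ from $L$.*

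*Proof.* Suppose first that all balls of radius $R$ in $F$ are acyclic. View each $H\subseteq F$ as a formula on all $n$ variables. By Möbius inversion,
$$\hat g(F)=\sum_{H\subseteq F}\Delta(H),\qquad\text{where}\quad\Delta(H)=\sum_{H'\subseteq H}(-1)^{|H\setminus H'|}\hat g(H').$$
If $H$ is acyclic, then $\Delta(H)\in L$. Otherwise $|H|\ge2$, so the last two coordinates of $\Delta(H)$ vanish. Moreover, for each $x$, some clause of $H$ lies outside the ball of $x$ in $F$, so the terms $\psi(H',x)$ cancel in pairs. Thus $\hat g(F)\in L$.

In general, the expected number of cycles through at most $2R$ clauses is at most a constant $C$. The formulas containing $t$ clause-disjoint such cycles have mass at most $C^t/t!$. This is $e^{-\omega(n)}$ for $t=\lceil n/\sqrt{\ln n}\rceil$. In the other formulas, deleting $o(n)$ clauses makes all balls acyclic.

Finally, given $t=o(n)$, let $t'=\lceil n/\sqrt{\ln(n/t)}\rceil=o(n)$. The formulas in which some $t$ variables meet $t'$ clauses have mass at most $2^n(kc_kt)^{t'}/t'!=e^{-\omega(n)}$. Applying this $R$ times shows that the deletion affects only $o(n)$ balls. ∎

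The typical formulas at any fixed ratio $c$ have total mass $e^{-O_c(n)}$. Lemma 5 therefore gives $(\bar g(c),1,c)\in L$.

### 5.3 Couples with Large Cores

Call a formula with $\lfloor(c_k+\varepsilon)n\rfloor$ clauses *good* if it has the following properties.

- **(G1)** $\zeta n\le V(F)\le2\varepsilon n$, where $\zeta=\zeta(k,c_k+\varepsilon)$.
- **(G2)** Every set $W$ of at most $2y_0n$ variables contains at most $2|W|/3$ clauses.
- **(G3)** Only $o(n)$ clauses contain a variable whose ball of radius $R'$ has a cycle. Here $R'$ is a constant with $(2/3)^{R'-1/\varepsilon}<\zeta/2$.
- **(G4)** $\sum_xb(x)^3=O(n)$, where $b(x)$ is the number of variables in the ball of radius $R$ around $x$, including $x$.
- **(G5)** The statistic $g$, the numbers of $i$-chains, and the numbers of components isomorphic to each $T_a$ are within $o(n)$ of their expectations.

Property (G1) holds w.h.p. by Section 2.1. The probability that (G2) fails for some set of size $t$ is at most
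$$(en/t)^t\,\big(O(t^2/n^2)\big)^{2t/3}=\big(O(t/n)\big)^{t/3}.$$
So (G2) holds w.h.p. for some $y_0>0$ that depends only on $k$. Properties (G3) and (G5) hold w.h.p. by the usual first and second moment estimates. Property (G4) holds with probability at least $2/3$ by Markov's inequality. Hence the good formulas have total mass at least $e^{-O(\varepsilon)n}$.

Say that $F$ is *$\alpha$-close* if it differs from a good formula by at most $\alpha n$ clauses.

**Lemma 6.** *The couples whose formula is $3\varepsilon$-close and whose core assigns at least $2y_0n$ variables have total mass at least $e^{-O(\varepsilon\ln(1/\varepsilon))n}$.*

*Proof.* Let $F$ be good, and let $\sigma$ violate $V(F)$ clauses. Let $W_0$ be the set of all variables. Let $W_{t+1}$ be the set of variables that have a critical clause inside $W_t$. These sets decrease. The *rank* of a variable is the first $t$ for which it is outside $W_t$.

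Let $x$ belong to a violated clause and have an acyclic ball of radius $R'$. We claim that $x\in W_{R'}$. Otherwise we build a rearrangement, in the sense of [13]. Start from $x$. For each variable reached and each of its critical clauses, choose in that clause a variable of smaller rank. Then flip all the variables reached.

Since the ball is a tree, only the clauses used in this construction contain two flipped variables, and each of them gains a true literal. A clause with exactly one flipped variable was not critical for it, so it is satisfied after the flip. This contradicts the optimality of $\sigma$ and proves the claim.

By (G1) and (G3), $W_{R'}$ thus contains at least $\zeta n/2$ clauses. If $|W_t|\le2y_0n$, then (G2) gives $|W_{t+1}|\le\frac23|W_t|$. By (G2) and the choice of $R'$, we must therefore have $|W_t|>2y_0n$ for all $t\le1/\varepsilon$. Choose such a $t$ with $|W_t\setminus W_{t+1}|\le\varepsilon n$.

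Delete the violated clauses. For each $x\in W_t\setminus W_{t+1}$, add a clause inside $W_t$ that is critical for $x$. There are $\binom{|W_t|-1}{k-1}=\Omega(1/\pi)$ choices for it, none of which belongs to $F$. Now $\sigma$ is a solution and $W_t$ is stable.

At a polynomial cost, fix the numbers $v\le2\varepsilon n$ of deleted clauses and $a\le\varepsilon n$ of added ones. Each new formula has $\pi^{a-v}$ times the mass of the old one. It arises from at most $\binom{O(n)}a(c_kn/\pi)^v/v!$ good formulas. So the total mass is multiplied by at least
$$\frac{\Omega(1)^a\;v!}{\binom{O(n)}a\,(c_kn)^v}\ge e^{-O(\varepsilon\ln(1/\varepsilon))n}.\qquad∎$$

### 5.4 An Increasing Direction

Let $\iota=e^{-kc_k}$. An $O(\delta)$-close formula has $(\iota+O(\delta))n$ isolated variables. A $3\varepsilon$-close formula has $(1+O(\varepsilon))\Lambda_i$ $i$-chains, where
$$\Lambda_i=(2n)^{K_i}(2\iota n)^{i-1}\pi^i=\Theta(n).$$
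In a couple, let $y\le1/2$ be the proportion of the $2n$ literals that $\tau$ makes false. Define $\rho_{i,j}$ by writing the number of $i$-chains of class $j$ as
$$\Lambda_i\binom{K_i}jy^{K_i-j}(1-y)^j\rho_{i,j}.$$
The couples of Lemma 6 satisfy $y\ge y_0$ and
$$\rho_{i,0}=0,\qquad\sum_j\binom{K_i}jy^{K_i-j}(1-y)^j\rho_{i,j}=1+O(\varepsilon).\tag{2}$$
In particular the $\rho_{i,j}$ are bounded.

**Lemma 7.** *There is $\beta=\beta(k)>0$ such that, for small $\varepsilon$, each of these couples satisfies one of the following:*

- *(a) $\rho_{i,j}\ge1+\beta$ for some $i$ and some $j\ge2$;*
- *(b) $\rho_{i,j}\ge\rho_{i',j}+\beta$ for some $i,i'$ and some $j\le\min(K_i,K_{i'})$.*

*Proof.* Otherwise compactness gives a solution of (2) without error term, with $y\in[y_0,1/2]$, in which $\rho_{i,j}=\rho_j$ does not depend on $i$ and $\rho_j\le1$ for $j\ge2$.

Put $a_j=(1-\rho_j)\big(\frac{1-y}y\big)^j$. Then $a_0=1$, and $a_j\ge0$ for $j\ge2$. Subtracting (2) from the binomial identity gives $\sum_j\binom Kja_j=0$ for $K=K_2,K_3,K_4$. After division by $K$, this reads
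$$\frac1K+a_1+\sum_{j=2}^{K_4}\frac{a_j}j\binom{K-1}{j-1}=0 .$$
The left side is a strictly convex sequence in the positive integer $K$, so it cannot vanish three times. ∎

At a polynomial cost, keep a set $\mathcal C_0$ of couples from Lemma 6 that share the same $y$ and the same $\rho_{i,j}$. In case (a) we use the deletion $(i,j)$, and in case (b) the exchange $(i,i',j)$. Let $\mathcal C_{t+1}$ be the set of couples obtained from $\mathcal C_t$ by one such move.

By Lemma 4, a move changes $y$ and each $\rho_{i,j}$ by $O(1/n)$. For $t\le\delta n$ these parameters thus stay within $O(\delta)$ of their initial values, and the formulas stay $O(\delta)$-close.

Put
$$Y=(2(1-y)n)^j,\qquad Z_i=\binom{K_i}j(2yn)^{K_i-j}(2\iota n)^{i-1}.$$
Up to factors $1+O(\delta)$, there are $Y$ sequences of $j$ non false literals. Each can be completed into an $i$-chain, with false literals and isolated variables, in $Z_i$ ways. The number of $i$-chains of class $j$ is $\rho_{i,j}\pi^iYZ_i$. We get the following counts, where each $\rho$ is to be read up to an additive $O(\delta)$.

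| Move | Moves out of a couple | Moves into a couple, at most | Factor on the mass |
|---|---|---|---|
| deletion | $\rho_{i,j}\pi^iYZ_i$ | $(1+O(\delta))YZ_i$ | $\pi^{-i}$ |
| exchange | $\rho_{i,j}\pi^iYZ_iZ_{i'}$ | $\rho_{i',j}\pi^{i'}YZ_{i'}Z_i$ | $\pi^{i'-i}$ |

The third column uses the last assertion of Lemma 4. By double counting, the ratio of the masses of $\mathcal C_{t+1}$ and $\mathcal C_t$ is at least
$$\rho_{i,j}-O(\delta)\quad\text{in case (a)},\qquad\frac{\rho_{i,j}-O(\delta)}{\rho_{i',j}+O(\delta)}\quad\text{in case (b)}.$$
For small $\delta$, both are at least $e^{\beta'}$, for some $\beta'=\beta'(k)>0$. So $\mathcal C=\mathcal C_{\lfloor\delta n\rfloor}$ has mass at least
$$\exp\big[\big(\beta'\delta-O(\varepsilon\ln(1/\varepsilon))\big)n\big].\tag{3}$$

### 5.5 Restoration of Typicality

Let $c'=c_k+\varepsilon$ and $c\in[c_k,c']$. We take $\varepsilon$ small enough that $\bar g$ varies by at most $\delta$ on this interval. A formula has at most $3^n$ cores, so we may discard from $\mathcal C$ the exceptional formulas of Lemma 5.

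Let $(F,\tau)\in\mathcal C$. It differs from a good formula $F_0$ by $O(\delta n)$ clauses, and we call $S$ the set of their variables. A variable whose ball has changed lies in the ball, in $F_0$, of a member of $S$. By Hölder's inequality and (G4), the number of such variables is at most
$$\sum_{x\in S}b(x)\le|S|^{2/3}\Big(\sum_xb(x)^3\Big)^{1/3}=O(\delta^{2/3}n).$$
By (G5) and Lemma 5, there are therefore integers $\Delta_a=O(\delta^{2/3}n)$ such that
$$\hat g(F)+\sum_a\Delta_a\,\hat g(T_a)=\big(n\bar g(c),\,n,\,\lfloor cn\rfloor\big)+o(n).\tag{4}$$
Changing $\Delta_2$ and then $\Delta_1$ by $o(n)$ makes the last two coordinates exact.

Let $n_a$ be the number of components of $F$ isomorphic to $T_a$. We replace the forest of all these components by any forest on the same variables that has $n_a+\Delta_a$ copies of each $T_a$. A tree is satisfiable. It has no non empty stable set, since following critical clauses in such a set would produce a cycle. So $\tau$ is still a core. By (4), the new formula has $\lfloor cn\rfloor$ clauses and is $\eta$-typical for large $n$.

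To compare masses, group the couples of $\mathcal C$ that agree on everything except this forest. Suppose $T_a$ has $v_a$ variables, $e_a$ clauses and $\alpha_a$ automorphisms. On $v$ given variables there are $v!/\prod_a n_a!\,\alpha_a^{n_a}$ forests with counts $(n_a)$. Within a group, $\sum_an_av_a$ is fixed. So the total mass of all formulas with counts $(n_a)$ and the given remainder is
$$\Gamma\prod_ae^{-\mu_a}\frac{\mu_a^{n_a}}{n_a!},\qquad\text{where}\quad\mu_a=\frac{(\iota n)^{v_a}\pi^{e_a}}{\alpha_a}=\Theta(n),$$
and $\Gamma$ depends only on the group. In particular the group has mass at most $\Gamma$.

The number $\mu_a$ is asymptotically the expected number of components isomorphic to $T_a$ at ratio $c_k$. By (G5), $n_a=\mu_a+O(\delta n)$, and so $n_a+\Delta_a=\mu_a+O(\delta^{2/3}n)$. This is positive for small $\delta$.

Apply the replacement to one couple in each group. By Stirling's formula, the resulting couples have mass at least $\Gamma e^{-O(\delta^{4/3})n}$. Different groups give different couples. Together with (3), we obtain a total mass of at least
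$$\exp\big[\big(\beta'\delta-O(\delta^{4/3})-O(\varepsilon\ln(1/\varepsilon))\big)n\big].$$
Choose $\delta$ small, and then $\varepsilon$ small. The exponent is then at least $\gamma n$ with $\gamma=\beta'\delta/2$. This proves Theorem 2. ∎

## 6 Conclusion

In the standard model of [3], no acyclic orientation and no correct type scheme can take the bound from 4.500 to below 4.3. We have not optimized this constant, and we do not know where the ideal orientation stops.

For cluster-correct schemes, every fixed local filter leaves a gap above the threshold. Our lower bound on this gap depends on the filter. We make no claim about the limit of deeper and deeper filters, nor about statistics of unbounded depth, such as those taken in [6] after all pure literals have been eliminated. A first moment proof that approaches the threshold must use such growing information, or give some clusters a weight smaller than 1.

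## Appendix: Estimates for Theorem 1

Throughout, $z=19/81$, $u=100/81$, $\kappa=4/5$ and $6.4\le\lambda\le6.45$.

### A.1 Series Expansions

Write $\mathrm E_\ell$ for the expectation when $p,q$ are independent Poisson variables of mean $\ell$, so that $\mathrm E=\mathrm E_\lambda$. Put
$$a=\ln\tfrac{10}9,\qquad x=a(p-q),\qquad B=u^p+u^q=2e^{a(p+q)}\cosh x,$$
$$\lambda_j=0.9^j\lambda,\qquad v_j=0.6^je^{-2(\lambda-\lambda_j)},\qquad S_i(\ell)=\mathrm E_\ell\operatorname{sech}^ix .$$
Then $A=B-1.2$. For any function $\phi(p,q)$ of polynomial growth, a change of Poisson mean gives
$$\mathrm E\big[\phi\,(1.2/B)^j\big]=v_j\,\mathrm E_{\lambda_j}\big[\phi\operatorname{sech}^jx\big].$$
Expanding in powers of $1.2/B\le0.6$, we define
$$U=0.6\,\mathrm E\frac{p+q}A=\sum_{j\ge1}v_j\,\mathrm E_{\lambda_j}\Big[\frac{p+q}2\operatorname{sech}^jx\Big],$$
$$J=\mathrm E\Big[\frac{p-q}2\,\frac BA\tanh x\Big]=\sum_{j\ge0}v_j\,\mathrm E_{\lambda_j}\Big[\frac{p-q}2\tanh x\operatorname{sech}^jx\Big].$$
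Since $pu^p+qu^q=B\big(\frac{p+q}2+\frac{p-q}2\tanh x\big)$, we have
$$r=0.19(\lambda+U+J),\quad f=\lambda-\tfrac23U-J,\quad G=\tfrac43U,\quad P=\tfrac43\sum_{j\ge1}v_j\lambda_j^2S_j(\lambda_j).\tag{5}$$
Likewise, $Q(\lambda)=\mathrm E\ln A-s\ln\kappa$ satisfies
$$Q(\lambda)=2a\lambda+\ln2+\mathrm E\ln\cosh x-\sum_{j\ge1}\Big(\frac1j-\frac23\ln\frac54\Big)v_jS_j(\lambda_j).\tag{6}$$

### A.2 Bounds on the Terms

Let $\xi_\ell=a^2(6\ell+1)$ and $\theta_\ell=2\ell/(6\ell+1)$. Then $\mathrm E_\ell x^2=\theta_\ell\xi_\ell$ and $\mathrm E_\ell x^4=\theta_\ell\xi_\ell^2$.

A function on $[0,\infty)$ with non positive third derivative lies below the quadratic that meets it at $0$ and is tangent to it at $\xi_\ell$. The product formula for $\cosh$ writes $\cosh\sqrt t$ as a product of factors $1+t/t_i$ with $t_i>0$. So this remark applies to $\operatorname{sech}^i\sqrt t$ and to $-\ln\cosh\sqrt t$, and it gives
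$$S_i(\ell)\le1-\theta_\ell\big(1-\operatorname{sech}^i\sqrt{\xi_\ell}\big),\qquad\mathrm E_\ell\ln\cosh x\ge\theta_\ell\ln\cosh\sqrt{\xi_\ell}.\tag{7}$$

The function $\operatorname{sech}^i$ is a characteristic function, and the characteristic function of $x$ is positive. Hence $\mathrm E_\ell\operatorname{sech}^i(x+t)\le S_i(\ell)$ for every real $t$. We deduce two pairs of bounds:
$$\ell\,e^{-ja^2(2\ell+1)/2}\le\mathrm E_\ell\Big[\frac{p+q}2\operatorname{sech}^jx\Big]\le\ell\,S_j(\ell),\tag{8}$$
$$a\ell\,e^{-(1/3+j/2)\xi_\ell}\le\mathrm E_\ell\Big[\frac{p-q}2\tanh x\operatorname{sech}^jx\Big]\le a\ell\,S_{3j+2}(\ell).\tag{9}$$

In (8), the middle term equals $\ell\,\mathrm E_\ell\operatorname{sech}^j(x+a)$. This gives the upper bound. The lower bound follows from $\cosh t\le e^{t^2/2}$ and Jensen's inequality.

In (9), put $\varphi=\tanh\cdot\operatorname{sech}^j$. The middle term equals $\frac\ell2\mathrm E_\ell[\varphi(x+a)-\varphi(x-a)]$. By Bernoulli's inequality,
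$$\varphi'=\operatorname{sech}^j\cdot\big((j+1)\operatorname{sech}^2-j\big)\le\operatorname{sech}^{3j+2},$$
which gives the upper bound. For the lower bound, $x\coth x\le1+x^2/3$ yields $x\varphi(x)\ge x^2e^{-(1/3+j/2)x^2}$. We then apply Jensen's inequality to the law of $x$ weighted by $x^2$.

### A.3 Numerical Values

Each quantity in the following table is bounded by an expression that is monotone in $\lambda$ on our range, using (7) for the rows in $S$. It is therefore enough to evaluate it at one endpoint.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda_jv_j\ge$ | 6.4 | .9587 | .1621 | .0307 | .0064 | .0015 |
| $\lambda_jv_j\le$ | 6.45 | .9609 | .1640 | .0314 | .0067 | .0016 |
| $S_j(\lambda_j)\le$ | 1 | .9452 | .9077 | .8816 | .8634 | .8508 |
| $S_{3j+2}(\lambda_j)\le$ | .8910 | .8042 | .7610 | .7380 | .7253 | .7183 |
| $e^{-ja^2(2\lambda_j+1)/2}\ge$ | 1 | .9324 | .8806 | .8409 | .8104 | .7872 |
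| $e^{-(1/3+j/2)\xi_{\lambda_j}}\ge$ | .8633 | .7178 | .6195 | .5518 | .5048 | .4722 |
| $v_j\le$ (at $\lambda=6.45$ only) | 1 | .16517 | .03104 | .00655 | .00154 | .00040 |

Since $v_{j+1}\le0.6v_j$, we have $\sum_{j\ge6}v_j\le0.00029$ and $\sum_{j\ge6}\lambda_jv_j\le0.001$. Summing (8) and (9) gives
$$1.068\le U\le\sum_{j\ge1}\lambda_jv_jS_j(\lambda_j)\le1.093,\qquad0.667\le J\le0.704.\tag{10}$$
By (5) and (10),
$$1.85\le b_2\le1.961,\qquad0.78\le b_3\le0.857,\qquad h\ge6.233,$$
$$G\le1.458,\qquad P\le\tfrac43\cdot5.805\cdot1.093\le8.46 .$$
Hence $P\vartheta<0.99$, and the hypotheses of Proposition 3 hold.

At $\lambda=6.45$, inequality (7) gives $\mathrm E\ln\cosh x\ge0.06688$. The series in (6) is at most $0.14402$, its terms being negative for $j\ge7$. So $Q(6.45)\ge1.9751$.

Moreover $s$ decreases with $\lambda$. Since $\mathrm E[B/A]\le\sum_{j\ge0}v_j\le1.21$, we also have
$$\frac d{d\lambda}\mathrm E\ln A=2\,\mathrm E\ln\Big(1+\frac{zu^p}A\Big)\le2\ln\Big(1+\frac z2\,\mathrm E\frac BA\Big)\le0.27 .$$
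Thus $Q(\lambda)\ge1.9751-0.27(6.45-\lambda)$ on the whole range.

### A.4 Inspection of the Box

We bound the last three terms of (1) by Gibbs' inequality, with the probability vector $(0.121,\,0.390,\,0.489)$. This gives $\Sigma\ge\Sigma_0$, where
$$\begin{aligned}\Sigma_0={}&1.9751-0.27(6.45-\lambda)+r\ln\tfrac{81}{19}+\sum_{t=1}^3b_t\ln\frac c{b_t}+(b_1+b_2)\ln3\\&+r\ln0.121+f\ln0.390+h\ln0.489 .\end{aligned}$$
By (5), the quantities $c,r,f,h$ and $b_t$ are affine in $(\lambda,U,J)$, and $c=b_1+b_2+b_3$. So $\Sigma_0$ is concave on the box given by (10) and $6.4\le\lambda\le6.45$. Its minimum is attained at a vertex. The values of $10^4\,\Sigma_0$ at the vertices, rounded down, are as follows.

| $(U,J)$ | $(1.068,\,0.667)$ | $(1.068,\,0.704)$ | $(1.093,\,0.667)$ | $(1.093,\,0.704)$ |
|---|---|---|---|---|
| $\lambda=6.4$ | 32 | 25 | 34 | 8 |
| $\lambda=6.45$ | 9 | 13 | 16 | 2 |

Therefore $\Sigma\ge2\cdot10^{-4}$ for all $\lambda\in[6.4,6.45]$. ∎
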